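# Covering Numbers for Diffusion Kernels from the Semigroup Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An elementary proof is given of the covering number bound of Lafferty and Lebanon for information diffusion kernels. On a compact $d$-dimensional manifold of volume $V$, diffusion for a short time $u$ allows the radius of a cover to be halved at a cost of $O(Vu^{-d/2})$ in entropy. Dividing the diffusion time $t$ into about $\log(1/\epsilon)$ equal steps gives the bound $O(Vt^{-d/2}\log^{(d+2)/2}(1/\epsilon))$. The argument uses no estimates of eigenvalues or eigenfunctions and no quantitative pointwise bound on the heat kernel. It yields the scaling in both $\epsilon$ and $t$, and needs no hypothesis on curvature or convexity.

## 1 Introduction

Covering numbers are a standard measure of the capacity of a kernel machine. When the kernel is built from the geometry of a statistical model, one would like to see how that geometry enters the capacity. Lafferty and Lebanon [10, 11] studied this question for the Dirichlet heat kernel $K_t$ of a compact $d$-dimensional manifold with non-negative Ricci curvature, convex boundary and volume $V$. Their main theorem [10, Theorem 4] states that the support vector hypothesis class satisfies

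$$\log \mathcal N(\epsilon,\mathcal F_R(\boldsymbol x)) = O\left(\frac{V}{t^{d/2}}\,\log^{\frac{d+2}{2}}\frac1\epsilon\right). \tag{1}$$

The existing approaches to such bounds are spectral. The proof in [10] combines eigenvalue estimates of Li and Yau [12] with a theorem of Guo *et al.* [8], which assumes uniformly bounded eigenfunctions. The closest later work is that of Castillo, Kerkyacharian and Picard [4], who obtain upper and lower bounds of this order for mass-preserving heat kernels. They rely on Gaussian kernel estimates and sampling formulas for band-limited functions, and their upper bound requires $t$ to be at least a fixed power of $\epsilon$.

In this paper we derive (1) from the semigroup law. The key idea is that it suffices to cover at the single accuracy $1/2$, because covers can be composed along the heat flow. If diffusion for time $u$ gains a factor of two in accuracy at cost $Vu^{-d/2}$, then $k$ steps of length $t/k$ gain a factor of $2^k$ at cost

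$$k\cdot V(t/k)^{-d/2}=Vt^{-d/2}\,k^{\frac{d+2}{2}}.$$

The covers themselves come from averaging a function over small balls and rounding the averages.

Section 2 recalls the properties of the heat kernel that are needed. Section 3 contains the proof. Section 4 gives an example that explains how the constant in (1) must be read, and Section 5 compares the argument with earlier ones.

## 2 Diffusion Kernels and the Heat Semigroup

Let $M$ be a compact Riemannian manifold of dimension $d\ge1$ and volume $V$, possibly with boundary. By attaching a collar and extending the metric, we regard $M$ as a compact domain in a $d$-dimensional manifold $\widetilde M$ without boundary. Domains with corners are also allowed. The basic example is the multinomial family under the Fisher information metric, where $\widetilde M$ is the sphere of radius 2 and $M$ is its positive orthant.

Let $0\le\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_j\in H^1_0$, set to zero on $\partial M$. The heat kernel and the heat semigroup are

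$$K_t(x,y)=\sum_j e^{-t\mu_j}\phi_j(x)\phi_j(y),\qquad P_tf(x)=\int_M K_t(x,y)f(y)\,dy .$$

For each $t>0$ the kernel is bounded and non-negative, and $\int_MK_t(x,y)\,dy\le1$. We refer to [7] for these basic facts.

We use the norms

$$\|f\|_2^2=\frac1V\int_M f^2,\qquad \|f\|_\infty=\sup_{x\in M}|f(x)|$$

on measurable functions, and write $B_2$ and $B_\infty$ for their closed unit balls. The normalization ensures that $B_\infty\subset B_2$. The following properties are immediate from the facts above.

1. $P_{s+t}=P_tP_s$, $\;P_tB_2\subset B_2$, and $P_tB_\infty\subset B_\infty$.
2. For each $t>0$ there is a finite $\kappa_t$ with $P_tB_2\subset\kappa_tB_\infty$.
3. Every $f\in P_tB_2$ lies in $H^1_0$ and satisfies $\|\nabla f\|_2^2\le 1/t$.

Property 3 follows from $\int|\nabla\sum_j c_j\phi_j|^2=\sum_j\mu_jc_j^2$ and $\mu e^{-2t\mu}\le 1/t$. The size of $\kappa_t$ in property 2 will play no role.

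## 3 Bounds on Covering Numbers

Given a sample $\boldsymbol x=(x_1,\dots,x_m)\in M^m$, the class $\mathcal F_R(\boldsymbol x)$ consists of the restrictions to $\boldsymbol x$ of the functions $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le R$, where $\Phi=(e^{-t\mu_j/2}\phi_j)_j$ is the feature map of $K_t$. Its covering number $\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))$ is taken in the norm $\max_i|f(x_i)|$. We allow arbitrary centers; requiring them to lie in the class changes $\epsilon$ by at most a factor of two.

Since $\langle w,\Phi(\cdot)\rangle=P_{t/2}\sum_jw_j\phi_j$, these functions form the set $RV^{-1/2}P_{t/2}B_2$. Define

$$E(t,\delta)=\log\min\{|F| : P_tB_2\subset F+\delta B_\infty\},$$

where $F$ ranges over finite sets of bounded measurable functions on $M$. Then for every sample

$$\log\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))\le E\big(t/2,\;\epsilon\sqrt V/R\big). \tag{2}$$

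We bound $E$ with two lemmas. The first composes covers, and the second constructs one. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

**Lemma 1.** *Let $\eta,\theta\ge0$. If $P_sB_2\subset F+\eta B_\infty+\theta B_2$, then for all $t,\delta>0$*

$$E(s+t,\;\eta+\theta\delta)\le\log|F|+E(t,\delta).$$

*Proof.* Suppose $P_tB_2\subset G+\delta B_\infty$. Applying $P_t$ to the hypothesis and using property 1 gives $P_{s+t}B_2\subset (P_tF+\theta G)+(\eta+\theta\delta)B_\infty$. There are at most $|F||G|$ centers. $\square$

**Lemma 2.** *There is an $s_0=s_0(M)>0$ such that for all $0<s\le s_0$ and $\eta>0$, some finite set $F$ satisfies*

$$P_sB_2\subset F+\eta B_\infty+2^{-d-1}B_2,\qquad \log|F|\le \frac{CV}{\eta\,s^{d/2}} .$$

*Proof.* We first cover $M$ by small balls. By compactness there is an $r_0>0$ such that the $r_0$-neighborhood of $M$ in $\widetilde M$ has volume at most $2V$, and every ball of radius $3r_0$ centered in $M$ has normal coordinates in which the metric is within a factor of two of the Euclidean one. For $r\le r_0$, take a maximal $r$-separated set $p_1,\dots,p_n$ in $M$, and let $U_i$ be the ball in $\widetilde M$ of radius $r$ about $p_i$. These balls cover $M$, so we can partition $M$ into measurable sets $Q_i\subset U_i$.

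The concentric balls of radius $r/2$ are disjoint and have volume at least $cr^d$. Hence $n\le CVr^{-d}$. Also, no point lies in more than $C$ of the $U_i$, because whenever $U_j$ meets $U_i$, the ball of radius $r/2$ about $p_j$ lies within distance $3r$ of $p_i$.

Next we average. Extend $f\in P_sB_2$ by zero to $\widetilde M$, and let $a_i$ be its mean over $U_i$. The Poincaré inequality on a ball, whose proof is recalled below, states that

$$\int_{U_i}(f-a_i)^2\le Cr^2\int_{U_i}|\nabla f|^2 . \tag{3}$$

Summing over $i$ and using property 3, we get

$$\Big\|f-\sum_ia_i1_{Q_i}\Big\|_2^2\le Cr^2\|\nabla f\|_2^2\le Cr^2/s .$$

Choose $r=c\sqrt s$ so that the right side is at most $4^{-d-1}$, and choose $s_0$ so that $s\le s_0$ implies $r\le r_0$. By Cauchy–Schwarz, $\sum_ia_i^2\le Cr^{-d}\sum_i\int_{U_i}f^2\le CVr^{-d}$. Thus both $n$ and $\sum_ia_i^2$ are at most $A=CVs^{-d/2}$.

Finally we round. Let $z_i$ be $a_i/\eta$ rounded toward zero, so that $|a_i-\eta z_i|\le\eta$ and $\sum_iz_i^2\le A/\eta^2$. The required inclusion therefore holds with

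$$F=\Big\{\eta\sum_iz_i1_{Q_i}\;:\;z\in\mathbb Z^n,\ \sum_iz_i^2\le A/\eta^2\Big\}.$$

Since $\sum_{q\in\mathbb Z}e^{-\eta q^2}\le1+2/(e^\eta-1)\le e^{2/\eta}$, we have

$$|F|\le\sum_{z\in\mathbb Z^n}e^{A/\eta-\eta\sum_iz_i^2}\le e^{A/\eta+2n/\eta}\le e^{3A/\eta}. \qquad\square$$

For completeness we verify (3). For a smooth function on a Euclidean ball $U$ of radius $r$,

$$|f(x)-f(y)|^2\le4r^2\int_0^1|\nabla f((1-\tau)x+\tau y)|^2\,d\tau .$$

Integrate over $x,y\in U$, and for each $\tau$ change variables in whichever of $x,y$ has coefficient at least $1/2$. This gives $\min_a\int_U(f-a)^2\le2^{d+1}r^2\int_U|\nabla f|^2$, which extends to $H^1$ by density. Passing to the Riemannian metric changes only the constant, and the minimizing $a$ is then $a_i$.

We can now prove the main result.

**Theorem 3.** *Let $M$ be a compact Riemannian manifold of dimension $d$ and volume $V$, with Dirichlet heat kernel $K_t$. For $\epsilon,R>0$ put $L=\max\{1,\log_2(R/(\epsilon\sqrt V))\}$. Then for every sample $\boldsymbol x$ and all $0<t\le s_0(M)L$,*

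$$\log\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))\le C\,\frac{V}{t^{d/2}}\,L^{\frac{d+2}{2}}, \tag{4}$$

*where $C$ depends only on $d$. If $\mu_1>0$, as is assumed in [10], then (4) holds for all $t,\epsilon,R>0$ with a constant depending only on $M$.*

*Proof.* We first show that

$$E(u,1/2)\le CVu^{-d/2}\qquad\text{for }0<u\le s_0. \tag{5}$$

For $j\ge0$ let $t_j=(1+2^{-j})u/2$ and $\delta_j=2^{jd-1}$, so that $(t_0,\delta_0)=(u,1/2)$. Apply Lemmas 2 and 1 with $s=t_j-t_{j+1}=2^{-j-2}u$ and $\eta=\delta_j/2$. Since $\eta+2^{-d-1}\delta_{j+1}=\delta_j$, they give

$$E(t_j,\delta_j)\le CVu^{-d/2}\,2^{-jd/2}+E(t_{j+1},\delta_{j+1}).$$

Because $t_j\ge u/2$, properties 1 and 2 show that $E(t_j,\delta_j)=0$ as soon as $\delta_j\ge\kappa_{u/2}$. Summing the geometric series proves (5).

As $B_\infty\subset B_2$, the cover in (5) satisfies the hypothesis of Lemma 1 with $s=u$, $\eta=0$ and $\theta=1/2$. By induction on $k$,

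$$E(ku,2^{-k})\le k\,E(u,1/2)\le CkVu^{-d/2}. \tag{6}$$

Take $k=\lceil L\rceil\le2L$ and $u=t/(2k)\le s_0$. Then $2^{-k}\le\epsilon\sqrt V/R$, so (2) and (6) give (4).

For the last assertion, note that $E(u,1/2)$ is non-increasing in $u$ by property 1. If $\mu_1>0$, it vanishes for large $u$, since $P_{1+v}B_2\subset e^{-\mu_1v}\kappa_1B_\infty$. Hence (5) holds for all $u>0$ with a constant depending on $M$, and (6) and (4) follow as before. $\square$

For fixed $M$, $R$ and $t$, the condition $t\le s_0L$ holds for all small $\epsilon$, and $L\sim\log_2(1/\epsilon)$. This is (1), with a constant depending only on the dimension. For fixed $\epsilon$ the quantity $L$ does not involve $t$, so we also obtain the scaling $O(t^{-d/2})$ stated in [10], with no logarithmic loss. Both bounds are independent of the sample and of its size. For the multinomial, $M$ is determined by $d$, so (4) holds for all $t,\epsilon,R$ with a constant depending only on $d$.

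## 4 An Example

Theorem 3 lets $M$ enter either through the range of $t/L$ or through the constant. One of these is unavoidable, even under all the hypotheses of [10].

For a positive integer $\ell$, let $M$ be the product of $[0,\ell]$ with a circle of length $1/\ell$. This cylinder is flat, has totally geodesic boundary and has volume 1. Its product eigenfunctions are bounded by 2. Take $t=R=1$.

The eigenfunctions $\sqrt2\sin(\pi jy/\ell)$ with $1\le j\le\ell$, where $y$ is the coordinate in $[0,\ell]$, have eigenvalues at most $\pi^2$. The hypothesis class therefore contains every linear combination $f$ of them with $\|f\|_2\le b$, where $b=e^{-\pi^2/2}$. Choose sample points $x_1,\dots,x_\ell$ at heights $y_i=i\ell/(\ell+1)$. Orthogonality of the discrete sine transform gives $\sum_if(x_i)^2=(\ell+1)\|f\|_2^2$, so $\mathcal F_1(\boldsymbol x)$ contains the cube $[-b,b]^\ell$. Comparing volumes,

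$$\log\mathcal N(\epsilon,\mathcal F_1(\boldsymbol x))\ge\ell\log(b/\epsilon).$$

For any fixed $\epsilon<b$ this tends to infinity with $\ell$, while $d$, $V$, $t$ and $R$ stay fixed. Thus if the constant in (1) depends only on $d$, the threshold for $\epsilon$ must depend on $M$.

The same cylinders have $\mu_1=\pi^2/\ell^2$. So the estimate $\mu_j\ge c(d)(j/V)^{2/d}$, in the form quoted in [10, Theorem 3], also needs some further dependence on $M$. Section 3 makes no use of that estimate.

## 5 Discussion

The simplest alternative argument we know is spectral truncation. One cuts off the eigenfunction expansion, bounds the tail uniformly, and covers the remaining finite-dimensional ball by comparing volumes. Truncation of this kind is used by Kühn [9] and by Steinwart and Fischer [14] for Gaussian kernels, by Takhanov [15] for general Mercer kernels, and by Avetisyan, Gonzalez and Ruzhansky [1] on compact Lie groups. For the heat kernel it must import a Weyl-type bound on the number of small eigenvalues, which is the source of the factor $Vt^{-d/2}$. Moreover, the ball to be covered has sup-norm radius of order $t^{-d/4}$, so the plain volume bound loses a factor $\log(1/t)$ at fixed $\epsilon$. For translation invariant kernels, Steinwart and Fischer recover the dependence on the bandwidth by a separate decomposition of the domain.

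The proof in Section 3 has no eigenvalue count, no tail estimate and no truncation index to optimize. Its only geometric input is that small balls are nearly Euclidean. Each part of the exponent in (1) has a direct meaning: $d/2$ counts the balls of radius $\sqrt{t/L}$ needed to cover $M$, and the remaining 1 counts the time steps.

The ingredients are classical. Lemma 1 is a form of the multiplicativity of covering numbers under composition of operators [3]. Iterating a cover of half the radius along a smoothing flow is a familiar way to bound the dimension of attractors; see, for example, [6]. Rounding piecewise approximations at a sequence of scales goes back to Birman and Solomjak [2]. Local averages over a net are a standard way to discretize a manifold [5], and the exponential bound on the number of lattice points can be found in [13]. The contribution here is to combine these along the heat flow, with the total time fixed and the step length shrinking with $\epsilon$. We are not aware of an earlier derivation of (1) in this way.

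## References

[1] Z. Avetisyan, K. Gonzalez, and M. Ruzhansky. Reproducing kernel Hilbert spaces and entropy Kolmogorov numbers on compact Lie groups. arXiv:2602.02305, 2026.

[2] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

[3] B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

[4] I. Castillo, G. Kerkyacharian, and D. Picard. Thomas Bayes' walk on manifolds. *Probability Theory and Related Fields*, 158:665–710, 2014. arXiv:1206.0459.

[5] T. Coulhon and L. Saloff-Coste. Variétés riemanniennes isométriques à l'infini. *Revista Matemática Iberoamericana*, 11:687–726, 1995.

[6] M. Efendiev, A. Miranville, and S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. *C. R. Acad. Sci. Paris, Série I*, 330:713–718, 2000.

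[7] A. Grigor'yan. *Heat Kernel and Analysis on Manifolds*. American Mathematical Society and International Press, 2009.

[8] Y. Guo, P. L. Bartlett, J. Shawe-Taylor, and R. C. Williamson. Covering numbers for support vector machines. *IEEE Transactions on Information Theory*, 48(1), 2002.

[9] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *Journal of Complexity*, 27:489–499, 2011.

[10] J. Lafferty and G. Lebanon. Information diffusion kernels. In *Advances in Neural Information Processing Systems*, volume 15, pages 391–398, 2002.

[11] J. Lafferty and G. Lebanon. Diffusion kernels on statistical manifolds. *Journal of Machine Learning Research*, 6:129–163, 2005.

[12] P. Li and S.-T. Yau. Estimates of eigenvalues of a compact Riemannian manifold. In *Geometry of the Laplace Operator*, volume 36 of *Proceedings of Symposia in Pure Mathematics*, pages 205–239, 1980.

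[13] J. E. Mazo and A. M. Odlyzko. Lattice points in high-dimensional spheres. *Monatshefte für Mathematik*, 110:47–61, 1990.

[14] I. Steinwart and S. Fischer. A closer look at covering number bounds for Gaussian kernels. *Journal of Complexity*, 62, 2021. arXiv:1912.11741.

[15] R. Takhanov. Non-asymptotic spectral bounds on the $\varepsilon$-entropy of kernel classes. arXiv:2204.04512, 2022.
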